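# A Hodges–Lehmann Theorem for Pseudolikelihood in Gaussian $p$-Spin Glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the maximum pseudolikelihood estimator (MPLE) and the maximum likelihood estimator (MLE) of the inverse temperature in the zero-field Ising $p$-spin model with independent Gaussian couplings. The case $p=2$ is the Sherrington–Kirkpatrick model. For each $p\ge2$, we prove that the Bahadur efficiency of the MPLE relative to the MLE is at least a constant $c_p>0$, for every null $\beta_0\ge0$ and every alternative $\beta>\beta_0$. The bound is uniform through the critical point, across the spin glass phase and down to zero temperature. The constant is not explicit. We determine both Bahadur slopes, up to factors depending only on $p$, in terms of the Parisi measure. For $\beta_0\le1$ we also give an explicit lower bound on the slope of the MPLE. For $p=2$ and $\beta\le1/2$ that bound is exact, and the MPLE is strictly less efficient than the MLE.

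## 1. Introduction

Pseudolikelihood [5] avoids the partition function by using only one-spin conditional distributions. A basic question is how much information can be lost in this way.

Mukherjee, Son, Ghosh and Mukherjee [20] measured the loss by Bahadur efficiency in the tensor Curie–Weiss model. They found that, for each fixed null above the estimation threshold, the efficiency of the MPLE stays positive as the alternative grows. They likened this to the theorem of Hodges and Lehmann [17], by which the Wilcoxon test always has efficiency at least $0.864$ relative to the $t$-test. Their bound, however, is not uniform. For $p\ge3$ they show that the efficiency tends to zero as the null approaches the threshold, because rare configurations give the MPLE a false signal.

This paper proves a uniform bound for mean-field spin glasses, which have exponentially many configurations at which the MPLE is infinite.

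Fix $p\ge2$. For a $p$-element subset $e$ of $\{1,\dots,n\}$, write $x_e=\prod_{i\in e}x_i$. Let $g=(g_e)$ be independent standard Gaussians, let $M=\binom{n-1}{p-1}$, and define
$$H(x)=\frac1{\sqrt M}\sum_e g_ex_e,\qquad P_\beta(x)=\frac{e^{\beta H(x)}}{Z_n(\beta)},\qquad x\in\{-1,1\}^n. \tag{1}$$
The statistician observes $g$ and one sample $X\sim P_\beta$. We write $H_g$ and $P_{\beta,g}$ when $g$ varies.

Flipping spin $i$ lowers $H$ by $2Y_i(x)$, where $Y_i(x)=M^{-1/2}\sum_{e\ni i}g_ex_e$. The derivative of the log-pseudolikelihood at $t$ is
$$S_t(x)=\sum_{i=1}^n\psi_t(Y_i(x)),\qquad \psi_t(y)=y(1-\tanh ty).$$
It is decreasing in $t$, so $\hat\beta_{\rm MPL}\ge t$ if and only if $S_t(X)\ge0$. Estimators may take infinite values.

The $p$-value of a statistic $T$ for testing $\beta=\beta_0$ against $\beta>\beta_0$ is
$$L_n=P_{\beta_0}\big(\{x:T(x)\ge T(X)\}\big),$$
computed with the observed $g$. Let $c_T^-(\beta_0,\beta)$ and $c_T^+(\beta_0,\beta)$ be the lower and upper limits in probability, over $g$ and $X\sim P_\beta$, of $-\frac2n\log L_n$. When they agree, their value $c_T$ is the weak Bahadur slope [4]. A test with slope $c_T$ needs about $2\log(1/\delta)/c_T$ spins to reach a small level $\delta$. We set
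$$\mathrm{eff}(\beta_0,\beta)=c^-_{\rm MPL}(\beta_0,\beta)\big/c_{\rm ML}(\beta_0,\beta).$$

Apart from [20], the closest earlier results are the following.

1. Chatterjee [9] proved that the MPLE is $\sqrt n$-consistent in the Sherrington–Kirkpatrick (SK) model at every $\beta>0$. This was extended to $p$-spin models in [19], and to joint estimation with an external field in [11]. These results do not compare the MPLE with the MLE.
2. On lattices, Comets [12] studied exponential consistency and Bahadur optimality, and Guyon and Künsch [16] compared asymptotic variances.
3. Limit laws and efficiency results for ferromagnets on regular graphs of large degree appear in [26, 15]. They assume bounded absolute row sums of the interaction, which excludes (1).

Sections 2 and 3 state the results, and Section 4 proves them. Section 5 lists open questions. Technical lemmas are proved in the appendices.

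### 1.1. Contributions

1. For each $p\ge2$, the efficiency in model (1) is bounded below by a positive constant over all $0\le\beta_0<\beta<\infty$.
2. Both slopes are determined up to constants depending only on $p$.
3. At every thermal energy, local maxima of $H$ carry at most a fixed proportion, less than one, of the entropy.
4. For $\beta_0\le1$, the slope of the MPLE has an explicit lower bound. It is exact for $p=2$ and $\beta\le1/2$.

Two limitations should be noted. The constant in item 1 is not computed. Outside the exact range in item 4, we do not prove that $c^-_{\rm MPL}=c^+_{\rm MPL}$, which is why the efficiency is defined through the lower slope.

## 2. Theoretical Results at All Temperatures

Let $f(\beta)=\lim n^{-1}\mathbb E\log Z_n(\beta)$. This function is convex and differentiable, and is given by the Parisi formula, recalled in Appendix B. Let $\mu_\beta$ be the Parisi measure, with $\mu_0=\delta_0$. Put
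$$d(\beta)=1-\max\operatorname{supp}\mu_\beta>0,\qquad s(\beta)=f(\beta)-\beta f'(\beta).$$
Thus $1-d$ is the Edwards–Anderson parameter, and $s$ is the entropy per spin. Also put
$$K(\beta_0,\beta)=f(\beta_0)-f(\beta)+(\beta-\beta_0)f'(\beta),\qquad \varepsilon(\beta_0,\beta)=\min\Big\{1,\frac{\beta-\beta_0}{\max(1,\beta_0)}\Big\}.$$

**Theorem 1.** *For each $p\ge2$ there are constants $0<c<C<\infty$, depending only on $p$, such that in model (1), for all $0\le\beta_0<\beta<\infty$,*
$$c\,\varepsilon(\beta_0,\beta)^2d(\beta_0)\le c^-_{\rm MPL}\le c^+_{\rm MPL}\le c_{\rm ML}=2K(\beta_0,\beta)\le C\,\varepsilon(\beta_0,\beta)^2d(\beta_0).$$
*In particular,*
$$c_p:=\inf_{0\le\beta_0<\beta<\infty}\mathrm{eff}(\beta_0,\beta)>0 .$$

**Remark 1.** The main difficulty is uniformity as $\beta_0\to\infty$. We show that $d(\beta_0)\le C\beta_0^{-2}$, so both slopes vanish in this limit. The MPLE then gets its information from the *soft* spins, those with $|Y_i|$ of order $1/\beta_0$. One must show that these few spins carry a fixed proportion of the information in the likelihood, even on exponentially rare events.

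Call $x$ a *local maximum*, or metastable state, if $Y_i(x)\ge0$ for all $i$. These are the configurations with $\hat\beta_{\rm MPL}=\infty$.

**Corollary 1.** *For each $p\ge2$ there is $a_p>0$ with the following property in model (1). For every $\beta\ge0$, with probability tending to one, the number of local maxima with $H(x)\ge nf'(\beta)$ is at most $\exp\{(1-a_p)\,n\,s(\beta)\}$.*

## 3. Theoretical Results for High-Temperature Nulls

Let $Z$ be a standard normal variable with distribution function $\Phi$. Define
$$I_t(b)=-\log\mathbb E\,e^{(t-b)\psi_t(b+Z)},\qquad J_p(\beta_0,t)=\min_{b\le t}\Big\{\frac{(b-\beta_0)^2}{2(p-1)}+I_t(b)\Big\}.$$
In our normalization, the critical point of the SK model is $\beta=1$.

**Theorem 2.** *Consider model (1).*

1. *If $p\ge2$, $0\le\beta_0\le1$ and $\beta>\beta_0$, then $c^-_{\rm MPL}\ge2J_p(\beta_0,\beta)$.*
2. *If $p=2$ and $0\le\beta_0<\beta\le1/2$, then the slope of the MPLE exists, and*
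$$c_{\rm MPL}=2J_2(\beta_0,\beta)<\tfrac12(\beta-\beta_0)^2=c_{\rm ML}.$$
3. *If $p=2$, then*
$$\liminf_{\beta\to\infty}\mathrm{eff}(0,\beta)\ge\frac{\min_b\{b^2/2-\log\Phi(b)\}}{\log2}\approx0.71 .$$

**Remark 2.** The last numerator is $\log2-0.199\ldots$, where $0.199\ldots$ is the exponential growth rate of the expected number of metastable states [24, 8, 1].

### 3.1. Sketch of Proofs of the Main Results

The upper bound in Theorem 1 comes from a trial order parameter in the Parisi formula.

For the lower bound we pass to the couplings $(g_eX_e)$, as in the gauge theory of spin glasses [21]. Their law is strongly log-concave at every temperature. This is a positive-temperature form of the familiar fact that the couplings with a given ground state form a convex cone.

A typical sample has a close competitor with nearly the same energy, and this forces the sample to have soft spins. A transport inequality for log-concave measures shows that the competitor survives conditioning on any event of probability at least $e^{-nd(\beta_0)}$. A spin-flip identity, in the spirit of Chatterjee's exchangeable pairs [9, 10], then converts soft spins into a tail bound for the MPLE.

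Theorem 2 uses first and second moments. Related second moment calculations for local optima appear in [14].

## 4. Proofs of the Main Results

Constants $c,C,C_0,\dots$ depend only on $p$. The terms $o(1)$ and the meaning of "$n$ large" may also depend on the temperatures.

### 4.1. The Law of the Couplings Seen from the Sample

Fix $\beta>0$, and let $Q$ be the law of $(g_eX_e)_e$ when $g$ is Gaussian and $X\sim P_{\beta,g}$. By the sign symmetry of $g$, the density of $Q$ with respect to the standard Gaussian measure is $2^nP_{\beta,g}(\mathbf 1)$. Write
$$y_i=M^{-1/2}\sum_{e\ni i}g_e,\qquad G_{ij}=M^{-1/2}\sum_{e\ni i,j}g_e\quad(i\ne j).$$
The following facts are immediate.

* **(Q1)** The vector $(Y_i(X))_i$ has the law of $y$ under $Q$.
* **(Q2)** The function $g\mapsto\log P_{\beta,g}(\mathbf 1)$ is concave, and its partial derivatives are bounded by $2\beta/\sqrt M$.
* **(Q3)** Changing the sign of $g_e$ for all $e\ni i$ sends $y_i$ to $-y_i$ and $y_j$ to $y_j-2G_{ij}$ for $j\ne i$. It multiplies the density of $Q$ by $e^{-2\beta y_i}$.

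Lemmas 1 and 2 are proved in Appendix A, and Lemmas 3 and 4 in Appendix B.

**Lemma 1.** *For $0\le\beta_0<\beta$ we have $c^+_{\rm MPL}\le c_{\rm ML}=2K(\beta_0,\beta)$. Moreover, $\hat\beta_{\rm MPL}\to\beta$ in probability under $P_\beta$.*

**Lemma 2.** *There is $C_0$ such that, with $\mathcal G=\{|y|^2\le C_0n\}$, the following hold for $\beta\ge1$ and $n$ large.*

1. *$Q(\mathcal G^c)\le e^{-3n}$.*
2. *The density $\rho$ of $y$ satisfies $|\partial_i\log\rho|\le C(\beta+|y_i|+|\bar y|)$, where $\bar y=n^{-1}\sum_jy_j$.*
3. *On $\mathcal G$, for any numbers $a_j$,*
$$|E_Q[G_{ij}\mid y]|\le\frac{C(\beta+|y_i|+|y_j|)}n,\qquad E_Q[G_{ij}^4\mid y]\le\frac C{n^2},$$
$$\operatorname{Var}_Q\Big(\sum_{j\ne i}a_jG_{ij}\,\Big|\,y\Big)\le C\max_ja_j^2 .$$

**Lemma 3.** *For $\beta\ge1$:*

1. *$\mu_\beta([1-C\beta^{-2},1])\ge1/2$. In particular, $d(\beta)\le C\beta^{-2}$.*
2. *$s(\beta)\le Cd(\beta)$.*
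3. *$K(\beta,t)\le C\varepsilon(\beta,t)^2d(\beta)$ for all $t>\beta$.*

For the SK model, the orders $\beta^{-2}$ for $d$ and $s$ go back to the predictions of Thouless, Anderson and Palmer [25].

**Lemma 4.** *Fix $\beta>0$. There are $\eta_n\to0$ and finite $r_n$ with the following property. Let*
$$H'(x)=\eta_n\sum_{r=2}^{r_n}2^{-r}n^{-(r-1)/2}\sum_{i_1,\dots,i_r}g'_{i_1\dots i_r}x_{i_1}\cdots x_{i_r},$$
*with new independent standard Gaussians $g'$, and let $\bar P\propto e^{\beta(H+H')}$. Then the overlap of two independent samples from $\bar P$ converges in law to $\mu_\beta$. Also, $\mathbb E\max_x|H'(x)|=o(n)$, and the expected entropy of $\bar P$ is $ns(\beta)+o(n)$.*

### 4.2. Soft Spins Survive Large Deviations

In this subsection and the next, $\beta\ge1$ is fixed, and
$$k=n\,d(\beta),\qquad \nu=n/\beta^2,\qquad u_i=\beta y_i .$$
Lemma 3 gives $k\le C\nu$.

We use the following transport inequality; see [6] and [13, Proposition 1.1]. Let $\pi=e^{-U}dx$ be a probability measure with $U$ smooth and convex, and let $\mathrm{KL}(\pi'\|\pi)<\infty$. Then there is a coupling of $x\sim\pi$ and $x'\sim\pi'$ such that
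$$\mathbb E\big[U(x')-U(x)-\nabla U(x)\cdot(x'-x)\big]\le\mathrm{KL}(\pi'\|\pi). \tag{2}$$

**Lemma 5.** *There is $L=L(p)$ such that, for $n$ large,*
$$Q\Big(\sum_i(L-u_i)_+<k/12\Big)\le e^{-k}.$$

*Proof.* We find $L$ such that every law $Q'$ with $\mathrm{KL}(Q'\|Q)\le k$ satisfies
$$E_{Q'}\sum_i(L-u_i)_+\ge k/12. \tag{3}$$
If the lemma failed, $Q$ conditioned on the stated event would contradict (3).

*The coupling.* Write $\bar g=(g,g')$. Let $\bar Q$ have density $2^n\bar P_{\bar g}(\mathbf 1)$ with respect to the Gaussian measure. Extend $Q'$ by an independent standard Gaussian $g'$. Since $|\log\bar P-\log P_\beta|\le2\beta\max|H'|$, the extended law has relative entropy at most $k+o(n)$ with respect to $\bar Q$.

Apply (2) to $U=|\bar g|^2/2-\log\bar P_{\bar g}(\mathbf 1)+\text{const}$. The Bregman divergence of a log-partition function is a relative entropy. We therefore obtain a coupling of $\bar g^\circ\sim\bar Q$ with $\bar g$ distributed as the extension of $Q'$, such that
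$$\mathbb E\Big[\tfrac12|\bar g-\bar g^\circ|^2+\mathrm{KL}(\bar P_{\bar g^\circ}\|\bar P_{\bar g})\Big]\le k+o(n). \tag{4}$$

Given this pair, draw $\sigma\sim\bar P_{\bar g^\circ}$ and let $D=\{i:\sigma_i=-1\}$. Then $1-2|D|/n$ has the law of the overlap in Lemma 4. By Lemma 3(1), for a suitable $C$ and large $n$, the event
$$B=\{k/4\le|D|\le C\nu\}$$
has probability at least $1/3$. Hence $m:=\mathbb E[1_B|D|]\ge k/12$.

*The fields on $D$.* With $y$ computed from $g$,
$$2\sum_{i\in D}y_i=H_g(\mathbf 1)-H_g(\sigma)+\langle a_D,g-g^\circ\rangle+\langle a_D,g^\circ\rangle, \tag{5}$$
where
$$a_D(e)=2M^{-1/2}\big(|e\cap D|-1\{|e\cap D|\text{ odd}\}\big).$$
This vector vanishes unless $|e\cap D|\ge2$. Consequently
$$|a_D|^2\le C|D|^2/n,\qquad \|a_D\|_1\le C\sqrt M\,|D|^2/n .$$
We bound the three parts of (5) on $B$.

First, since $\bar P_{\bar g}(\mathbf 1)\le1$,
$$\beta\big(H_g(\mathbf 1)-H_g(\sigma)\big)\le-\log\bar P_{\bar g}(\sigma)+2\beta\max|H'_{g'}| .$$
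The right side is nonnegative. Its expectation is the expected entropy of $\bar P_{\bar g^\circ}$, plus the relative entropy term in (4), plus $o(n)$. The entropy is invariant under the sign changes that define $\bar Q$. So Lemmas 3(2) and 4 bound the expectation by
$$ns(\beta)+k+o(n)\le Cm .$$

Second, by Cauchy–Schwarz and (4),
$$\mathbb E\big[1_B\langle a_D,g-g^\circ\rangle\big]\le(Cm\nu/n)^{1/2}(3k)^{1/2}\le Cm/\beta .$$

Third, given $\sigma$, the density of $\bar g^\circ$ with respect to the Gaussian measure is proportional to $\bar P_{\bar g^\circ}(\mathbf 1)\bar P_{\bar g^\circ}(\sigma)$. Gaussian integration by parts gives $|\mathbb E[g^\circ_e\mid\sigma]|\le4\beta/\sqrt M$. Therefore
$$\mathbb E\big[1_B\langle a_D,g^\circ\rangle\big]\le C\beta\,\mathbb E[1_B|D|^2]/n\le Cm/\beta .$$

Altogether, $\mathbb E[1_B\sum_{i\in D}u_i]\le C_1m$. With $L=C_1+1$,
$$\mathbb E\sum_i(L-u_i)_+\ge\mathbb E\Big[1_B\sum_{i\in D}(L-u_i)\Big]\ge m\ge k/12 .$$
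This is (3). ∎

### 4.3. The Tail of the MPLE

**Lemma 6.** *Let $0<\varepsilon\le1$ and $t=(1+\varepsilon)\beta$. Then*
$$Q\Big(\sum_i\psi_t(y_i)\ge0\Big)\le\exp\{-c\,\varepsilon^2k+o(n)\}.$$

*Proof.* Write $\psi=\psi_1$ and $\tilde\psi=\psi_{1+\varepsilon}$, so that $\beta\psi_t(y_i)=\tilde\psi(u_i)$. Let
$$w(u)=\sqrt{1+u^2}\,\big(1-\tanh((1+\varepsilon)u)\big).$$
Then $|\tilde\psi|\le w$. For $\varphi\in\{\tilde\psi,w\}$, uniformly in $\varepsilon$, the first three derivatives of $\varphi$ are bounded, and
$$|\varphi'|+|\varphi''|\le Cw,\qquad |u\varphi'(u)|\le C(1+w(u)). \tag{6}$$
Define
$$S=\sum_i\tilde\psi(u_i),\qquad N=\sum_iw(u_i),\qquad \omega=\frac\nu{\nu+N},\qquad T=\omega S .$$
For $\theta\in[0,1]$, let $\Lambda(\theta)=\log E_Qe^{\theta T}$. Let $Q_\theta\propto e^{\theta T}Q$, with expectation $E_\theta$. The probability in the lemma is at most $e^{\Lambda(\theta)}$, and $\Lambda'(\theta)=E_\theta T$.

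Since $|T|\le\min(N,\nu)$, Lemma 2(1) gives $Q_\theta(\mathcal G^c)\le e^{-n}$. Put $F=\theta T+\log\omega$. All error terms below are uniform in $\theta$.

*Step 1: the effect of one flip.* Let $\Delta_i$ denote the change under the sign flip in (Q3). Suppose that $y\in\mathcal G$ and $0\le u_i\le\log n$. For $\varphi\in\{\tilde\psi,w\}$,
$$\Delta_i\sum_j\varphi(u_j)=\varphi(-u_i)-\varphi(u_i)+\sum_{j\ne i}\Big[-2\beta\varphi'(u_j)G_{ij}+2\beta^2\varphi''(u_j)G_{ij}^2+O(\beta^3|G_{ij}|^3)\Big].$$
By Lemma 2(3) and (6), the conditional mean of this quantity given $y$ has absolute value at most
$$Cu_i+\frac Cn\sum_j|\varphi'(u_j)|\big(\beta^2+u_i+|u_j|\big)+\frac{C\beta^2N}n+o(1)\le\frac{C(1+u_i)}\omega .$$
Expanding only to first order, the same lemma bounds its conditional second moment by $O_\beta(1+u_i^2)$.

Regard $F$ as a function of $(S,N)$ on the convex cone $\{|S|\le N\}$. Its first derivatives are bounded by $(\theta+1/\nu)\omega$, and its second derivatives by $C/\nu$. Hence
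$$E_Q[\Delta_iF\mid y]\ge-C_2\theta(1+u_i)-o(1), \tag{7}$$
where we take $C_2\ge1$.

Let $\psi^\pm$ be the positive and negative parts of $\psi$. For $u>0$ we have $\psi^-(-u)e^{-2u}=\psi^+(u)$. So (Q3) gives
$$E_Q\big[\psi^-(u_i)e^F\big]=E_Q\big[\psi^+(u_i)e^{F+\Delta_iF}\big].$$
Apply Jensen's inequality conditionally on $y$, use (7), and divide by $e^{\Lambda(\theta)}$. The events $\mathcal G^c$ and $\{u_i>\log n\}$ cost $o(1)$, because $\psi^+$ is bounded and vanishes at infinity. Thus
$$E_\theta\big[\omega\psi^-(u_i)\big]\ge E_\theta\big[\omega\psi^+(u_i)e^{-C_2\theta(1+u_i)}\big]-o(1). \tag{8}$$

*Step 2: the fields cannot accumulate at zero.* Let
$$N_0=\#\{i:|u_i|<1\},\qquad N_\pm=\sum_{i:\,\pm u_i\ge1}w(u_i).$$
Fix $(y_j)_{j\ne i}$ with $\sum_{j\ne i}y_j^2\le C_0n$. We have $|\partial F/\partial y_i|\le C\beta$. By Lemma 2(2), the function $\rho e^F$ therefore varies by at most a constant factor as $u_i$ ranges over $[-1,2]$. Since $w\ge c$ on $[1,2]$,
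$$E_\theta[\omega N_0]\le C_3E_\theta[\omega N_+]+o(n). \tag{9}$$

*Step 3: the drift.* Set
$$\alpha=\min\{1/8,\,1/(18C_3)\},\qquad \theta_0=\alpha\varepsilon/C_2,$$
and let $\theta\le\theta_0$. For $u<0$,
$$\tilde\psi^-(u)\ge\psi^-(u)\ge e^{-2\alpha\varepsilon}\psi^-(u)+\alpha\varepsilon|u| .$$
Together with (8), this gives
$$E_\theta T\le E_\theta\Big[\omega\sum_{u_i>0}\big(\tilde\psi(u_i)-\psi(u_i)e^{-\alpha\varepsilon(3+u_i)}\big)-\alpha\varepsilon\,\omega\sum_{u_i<0}|u_i|\Big]+o(n).$$
For $u>0$ we have $\psi(u)\ge e^{\varepsilon u}\tilde\psi(u)$. Each term of the first sum is thus at most
$$\varepsilon\tilde\psi(u)\big(\alpha(3+u)-u\big).$$
This is at most $3\alpha\varepsilon$ for $u<1$, and at most $-\varepsilon w(u)/3$ for $u\ge1$. Also, $|u|\ge w(u)/3$ for $u\le-1$. Using (9) and $N\le N_++N_-+3N_0$, we obtain
$$\Lambda'(\theta)\le-\varepsilon E_\theta\Big[\omega\Big(\frac{N_+}3+\frac{\alpha N_-}3-3\alpha N_0\Big)\Big]+o(n)\le-c\,\varepsilon E_\theta[\omega N]+o(n). \tag{10}$$

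*Step 4: conclusion.* Since $w(u)\ge c(L-u)_+$, Lemma 5 gives $Q(N<c_1k)\le e^{-k}$ for some $c_1\in(0,1/2]$.

If $\Lambda(\theta)\le-k/4$ for some $\theta\le\theta_0$, we are done. Otherwise, for all such $\theta$,
$$Q_\theta(N<c_1k)\le e^{-k+k/2+k/4}=o(1).$$
On $\{N\ge c_1k\}$ we have $\omega N\ge\frac12\min(\nu,c_1k)\ge ck$. Integrating (10) over $[0,\theta_0]$ gives $\Lambda(\theta_0)\le-c\varepsilon^2k+o(n)$. ∎

### 4.4. Proof of Theorem 1

Convexity of $f$ and $s\ge0$ give two bounds for $0\le\beta<t$:
$$K(\beta,t)\le f(2t-\beta)-f(\beta)-2(t-\beta)f'(\beta),\qquad K(\beta,t)\le s(\beta). \tag{11}$$
For the first, $(t-\beta)(f'(t)-f'(\beta))$ lies between the two sides. For the second, write $K=s(\beta)-s(t)-\beta(f'(t)-f'(\beta))$.

We show that for $0\le\beta_0<t$,
$$K(\beta_0,t)\le C\varepsilon(\beta_0,t)^2d(\beta_0), \tag{12}$$
and that, with probability tending to one over $g$,
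$$P_{\beta_0}(S_t\ge0)\le\exp\{-c\,n\,\varepsilon(\beta_0,t)^2d(\beta_0)\}. \tag{13}$$
Since $S_t$ decreases in $t$, it suffices to prove (13) for $t\le\beta_0+\max(1,\beta_0)$.

*The case $\beta_0\ge1$.* Here (12) is Lemma 3(3). The bound (13) follows from Lemma 6, (Q1) and Markov's inequality.

*The case $\beta_0\le1$.* The covariance of $H$ at overlap $R$ is $nR^p/p+O(1)$, which is at most $nR^2/2+O(1)$. Hence $\mathbb EZ_n(\beta_0)^2\le e^{o(n)}(\mathbb EZ_n(\beta_0))^2$. The Paley–Zygmund inequality and Gaussian concentration give
$$f(\beta_0)=\log2+\frac{\beta_0^2}{2p}.$$
This is the value of the Parisi functional at $\delta_0$, so $d(\beta_0)=1$. Jensen's inequality gives $f(b)\le\log2+b^2/(2p)$ for all $b$, and (12) follows from (11).

Put $\kappa=(p-1)/(n-1)$. For fixed $x$, the vector $(Y_i(x))_i$ has covariance
$$V=(1-\kappa)I+\kappa\mathbf 1\mathbf 1^\top,\qquad\|V\|=p .$$
Tilting by $e^{\beta_0H(x)}$ shifts its mean to $\beta_0\mathbf 1$. By Markov's inequality, with probability tending to one,
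$$P_{\beta_0}(S_t\ge0)\le e^{o(n)}\Pr\Big(\sum_i\psi_t(y_i)\ge0\Big),\qquad y\sim N(\beta_0\mathbf 1,V). \tag{14}$$
Here $y_1\sim N(\beta_0,1)$, so $\mathbb E\psi_{\beta_0}(y_1)=0$. Therefore, for $t\le\beta_0+1$,
$$\mathbb E\psi_t(y_1)=-\mathbb E\big[|y_1|(\tanh t|y_1|-\tanh\beta_0|y_1|)\big]\le-c(t-\beta_0).$$
As $|\psi_t'|\le3$, Gaussian concentration gives (13).

*Conclusion.* Take $t=(\beta_0+\beta)/2$. By Lemma 1, $\hat\beta_{\rm MPL}\ge t$ with probability tending to one under the alternative. On that event, $L_n\le P_{\beta_0}(S_t\ge0)$. Since $\varepsilon(\beta_0,t)\ge\varepsilon(\beta_0,\beta)/2$, (13) gives the first inequality of the theorem. The others follow from Lemma 1 and (12). ∎

### 4.5. Proof of Corollary 1

A local maximum has $S_t\ge0$ for every $t$. The number to be bounded is therefore at most
$$Z_n(\beta)e^{-n\beta f'(\beta)}P_\beta(S_t\ge0).$$
By (13) with $t$ large, this is at most $\exp\{n(s(\beta)-cd(\beta))+o(n)\}$ with probability tending to one. Now use $s\le Cd$, which is trivial for $\beta\le1$ and is Lemma 3(2) otherwise. ∎

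### 4.6. Proof of Theorem 2

Tilting $N(b,1)$ by $e^{\theta\psi_t}$, with $\theta=t-b$, gives the law
$$\pi(dy)\propto\exp\{-y^2/2+ty-\theta y\tanh ty\}\,dy. \tag{15}$$
Its density is $e^{ty}$ times an even function, so $\int\psi_t\,d\pi=0$. Thus $t-b$ is the optimal Chernoff parameter, and $I_t(b)\ge0$. In particular, the function minimized in $J_p$ is coercive, and $J_p$ is continuous in $t$.

*Part 1.* In (14), write $y_i=b+\sqrt{1-\kappa}\,z_i$, with $b\sim N(\beta_0,\kappa)$ and independent standard normals $z_i$. Dropping the factor $\sqrt{1-\kappa}$ changes the sum by at most $\sqrt n$, except with probability $e^{-cn^2}$.

Given $b\le t$, Chernoff's inequality bounds the resulting probability by $\exp\{-nI_t(b)+(t-b)\sqrt n\}$. Given $b>t$, bound it by one. Integrating over $b$ gives $e^{-nJ_p(\beta_0,t)+o(n)}$. Apply Lemma 1 and let $t\uparrow\beta$.

*Part 2.* Let $Y\sim N(t,1)$, so that $\mathbb E[Y\tanh tY]=t$. For $b<t$, strict Jensen gives
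$$I_t(b)=\frac{b^2-t^2}2-\log\mathbb Ee^{-(t-b)Y\tanh tY}<\frac{(t-b)^2}2 .$$
Taking $b=(t+\beta_0)/2$, we obtain
$$J_2(\beta_0,t)<(t-\beta_0)^2/4. \tag{16}$$
For $t\le1$ the right side equals $K(\beta_0,t)$. The matching upper bound on the slope comes from the next lemma, proved in Appendix C.

**Lemma 7.** *Let $p=2$ and $0\le\beta_0<t'<t\le0.55$. For every $\eta>0$, with probability tending to one,*
$$P_{\beta_0}(S_{t'}\ge0)\ge e^{-n(J_2(\beta_0,t)+\eta)}.$$

If $t'>\beta$, then $L_n\ge P_{\beta_0}(S_{t'}\ge0)$ with probability tending to one, by Lemma 1. Letting $t\downarrow\beta$ gives $c^+_{\rm MPL}\le2J_2(\beta_0,\beta)$.

*Part 3.* As $t\to\infty$, the function $e^{(t-b)\psi_t(y)}$ converges boundedly to $1\{y>0\}$ for $y\ne0$, locally uniformly in $b$. Hence
$$J_2(0,t)\to\min_b\{b^2/2-\log\Phi(b)\}.$$
Combine this with Part 1 and $K(0,t)\le s(0)=\log2$. ∎

## 5. Discussion

In Gaussian $p$-spin glasses, the test based on pseudolikelihood needs at most a constant multiple of the asymptotic sample size of the likelihood test, for every null and every larger alternative. Theorem 2 shows that this multiple exceeds one for $p=2$.

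Three questions remain open. The first is the value of $c_2$. The second is whether the slope of the MPLE exists at low temperature, and whether it has a Parisi-type formula. The third is whether Theorem 1 holds for $\pm1$ couplings or on sparse random hypergraphs, where the log-concavity in (Q2) is not available.

## Appendix A. Proofs of Technical Lemmas

We use two results of Brascamp and Lieb [7]. Suppose a probability measure has a log-concave density with respect to a standard Gaussian measure. Then it satisfies $\operatorname{Var}h\le\mathbb E|\nabla h|^2$. Also, its centered absolute moments of linear functions, of any order at least one, are bounded by the Gaussian ones. By (Q2), these results apply to $Q$ and to $Q(\cdot\mid y)$.

### A.1. Proof of Lemma 1

Let $\ell_n=\log(P_\beta/P_{\beta_0})$. Differentiability of $f$ and concentration of $\log Z_n$ give $H(X)/n\to f'(\beta)$ in probability. Hence $\ell_n(X)/n\to K=K(\beta_0,\beta)$.

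Both the MLE and $\ell_n$ are strictly increasing functions of $H$. By Markov's inequality, the $p$-value of the MLE is at most $e^{-\ell_n(X)}$. Conversely, for any $p$-value $L_n$ and any $\eta>0$,
$$P_\beta\big(L_n\le e^{-n(K+2\eta)},\ \ell_n\le n(K+\eta)\big)\le e^{-n\eta}.$$
This proves the claims about slopes.

Consistency is known [9, 19], and here is a short proof. By (Q3), $E_Q\psi_\beta(y_1)=0$. So for $t\ge0$,
$$E_Q\psi_t(y_1)=E_Q\big[|y_1|(\tanh\beta|y_1|-\tanh t|y_1|)\big].$$
We have $E_Qy_1\to pf'(\beta)>0$ and $\operatorname{Var}_Qy_1\le1$. For $t\ne\beta$, the last display is therefore bounded away from zero and has the sign of $\beta-t$. Since $\operatorname{Var}_Q\sum_i\psi_t(y_i)\le9pn$, consistency follows. ∎

### A.2. Proof of Lemma 2

The measure $Q$ is at most $2^n$ times the Gaussian measure, under which $y\sim N(0,V)$. This gives part 1.

Write $y_i=\langle v_i,g\rangle$. The vectors $v_i$ have Gram matrix $V$ and satisfy $\|v_i\|_1=\sqrt M$. Moreover,
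$$V^{-1}=(1-\kappa)^{-1}\Big(I-\frac\kappa p\mathbf 1\mathbf 1^\top\Big).$$
The dual vectors $v_i^*=\sum_l(V^{-1})_{il}v_l$ thus satisfy $\|v_i^*\|_1\le C\sqrt M$. Let $g_\perp$ be a standard Gaussian vector orthogonal to all $v_i$. Then
$$\rho(y)\propto e^{-y^\top V^{-1}y/2}\;\mathbb E\,P_{\beta,\,\sum_iy_iv_i^*+g_\perp}(\mathbf 1),$$
and part 2 follows from (Q2).

Next write $G_{ij}=\langle v_{ij},g\rangle$, so that $|v_{ij}|^2=\kappa$ and $\|v_{ij}\|_1=\kappa\sqrt M$. The inner product $\langle v_{ij},v_l\rangle$ is $\kappa$ for $l\in\{i,j\}$, and is $O(n^{-2})$ otherwise. Hence
$$v_{ij}=\sum_l\alpha_lv_l+v_\perp,$$
where $v_\perp$ is orthogonal to all $v_l$, $|\alpha_i|+|\alpha_j|\le C/n$, and $|\alpha_l|\le C/n^2$ for the other $l$. It follows that $\|v_\perp\|_1\le C\sqrt M/n$.

Integration by parts in the direction $v_\perp$, which leaves $y$ fixed, gives
$$|E_Q[\langle v_\perp,g\rangle\mid y]|\le C\beta/n .$$
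On $\mathcal G$ we have $\sum_l|y_l|\le Cn$, so the bound on the mean follows.

That mean is at most $C/\sqrt n$ on $\mathcal G$. The Brascamp–Lieb moment bound then gives the fourth moment. It also gives the variance bound, because $|\sum_{j\ne i}a_jv_{ij}|\le(p-1)\max_j|a_j|$. ∎

## Appendix B. Technical Results for the Parisi Measure

### B.1. Known Facts

Let $\xi(\tau)=\tau^p/p$ and $\ell_\beta(x)=\beta^{-1}\log(2\cosh\beta x)$. For a probability measure $\mu$ on $[0,1]$, put $\gamma(\tau)=\beta\mu([0,\tau])$. Let $\Psi$ solve
$$\partial_\tau\Psi+\tfrac12\xi''\big(\Psi_{xx}+\gamma\Psi_x^2\big)=0,\qquad\Psi(1,\cdot)=\ell_\beta .$$
The function $\Psi$ is even, convex and smooth in $x$, with bounded $x$-derivatives [2]. The Parisi formula [23, 22] states that
$$\frac{f(\beta)}\beta=\min_\mu\Big\{\Psi(0,0)-\frac12\int_0^1\tau\xi''\gamma\,d\tau\Big\}. \tag{17}$$
The $O(1)$ correction to the covariance $n\xi(R)$ in model (1) does not affect this limit. The minimizer $\mu_\beta$ is unique [3], and $f'(\beta)=\int_0^1\xi'\gamma\,d\tau$ [22].

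From now on, $\mu=\mu_\beta$ and $q=\max\operatorname{supp}\mu$, so that $d=1-q$. Define
$$dX_\tau=\xi''\gamma\Psi_x\,d\tau+\sqrt{\xi''}\,dW_\tau,\qquad X_0=0,\qquad\Gamma(\tau)=\mathbb E\Psi_x(\tau,X_\tau)^2 .$$
The optimality conditions [2, 18] say that, for $\tau\in\operatorname{supp}\mu$,
$$\Gamma(\tau)=\tau,\qquad \xi''(\tau)\,\mathbb E\Psi_{xx}(\tau,X_\tau)^2\le1,\qquad\int_\tau^q\xi''(v)(\Gamma(v)-v)\,dv=0. \tag{18}$$
In particular, $q<1$. By Itô's formula, along $X$ the process $\Psi_x$ is a martingale. The processes $\Psi$, $\Psi_x^2$ and $\Psi_{xx}$ have drifts $\frac12\xi''\gamma\Psi_x^2$, $\xi''\Psi_{xx}^2$ and $-\xi''\gamma\Psi_{xx}^2$, respectively.

### B.2. Proof of Lemma 3

*Two preliminary facts.* At time $1$ we have $\Psi_{xx}=\beta(1-\Psi_x^2)$. Starting the diffusion at $(\tau,x)$ and comparing the last two drifts gives
$$\gamma(\tau)(1-\Psi_x^2)\le\Psi_{xx}\le\beta(1-\Psi_x^2). \tag{19}$$

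By Girsanov's theorem, the law of $X$ on $[0,\tau]$ has density
$$\exp\Big\{\gamma(\tau)\Psi(\tau,B_\tau)-\beta\int_{[0,\tau]}\Psi(v,B_v)\,\mu(dv)\Big\}$$
with respect to the law of the driftless Gaussian process $B$. The integral is an even convex function of the path. Approximate it by finite sums and apply Prékopa's theorem on marginals of log-concave functions. For $\tau>0$, it follows that $X_\tau$ has density
$$e^{\gamma(\tau)\tilde\Psi(x)}h(x),\qquad\tilde\Psi(x)=\Psi(\tau,x)-\Psi(\tau,0), \tag{20}$$
where $h$ is even and log-concave. In particular, $h$ is nonincreasing in $|x|$, so
$$2h(1/\beta)/\beta\le\Pr(\beta|X_\tau|\le1). \tag{21}$$

*Part 1.* Let $\tau$ be the smallest point with $\mu([0,\tau])\ge1/2$. Then $\tau\in\operatorname{supp}\mu$, $\gamma(\tau)\ge\beta/2$ and $\mu([\tau,1])\ge1/2$. We must show that $1-\tau\le C\beta^{-2}$.

We have $f'\le\sqrt{2\log2/p}$, by the usual bound on a Gaussian maximum. If $\tau<1/2$, the formula for $f'$ then forces $\beta\le C$, and there is nothing to prove. So assume $\tau\ge1/2$.

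By (19), for $x\ge0$,
$$\tanh(\beta x/2)\le\Psi_x(\tau,x)\le\tanh\beta x ,$$
and $(1-\Psi_x^2)e^{2\gamma(\tau)\tilde\Psi}$ is nonincreasing in $x$. Therefore
$$(1-\Psi_x^2)e^{\gamma(\tau)\tilde\Psi}\le e^{-\gamma(\tau)\tilde\Psi}\le\operatorname{sech}(\beta x/2).$$
With (18), (20) and (21), this gives
$$1-\tau=\mathbb E\big[1-\Psi_x(\tau,X_\tau)^2\big]\le C\Pr(\beta|X_\tau|\le1).$$
On the event $\{\beta|X_\tau|\le1\}$, (19) gives $\Psi_{xx}\ge c\beta$. The second condition in (18) therefore bounds its probability by $C\beta^{-2}$.

*Part 2.* Let $U=\beta|X_q|$. Since $\gamma=\beta$ on $[q,1]$,
$$\Psi(q,x)=\ell_\beta(x)+\tfrac\beta2\big(\xi'(1)-\xi'(q)\big).$$
Hence $d=\mathbb E\operatorname{sech}^2U$. By (20) and (21) at time $q$,
$$\mathbb Ee^{-3U/2}\le C\Pr(U\le1)\le Cd. \tag{22}$$
This is trivially true if $q=0$.

We next derive the entropy formula of [25]:
$$s(\beta)=\mathbb E\big[\log(2\cosh U)-U\tanh U\big]-\beta^2A,\qquad A=\frac12\int_q^1(1-\tau)\xi''\,d\tau. \tag{23}$$
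The drifts in B.1 give $\mathbb E\Psi_{xx}(\tau,X_\tau)=\beta d+\int_\tau^q\gamma\,d\Gamma$ for $\tau\le q$. They also give
$$\mathbb E\Psi(q,X_q)=\Psi(0,0)+\frac12\int_0^q\xi''\gamma\Gamma\,d\tau,$$
$$\mathbb E\big[X_q\Psi_x(q,X_q)\big]=\beta d\,\xi'(q)+\int_0^q\gamma\,d(\xi'\Gamma).$$
If $\varphi$ vanishes on $\operatorname{supp}\mu$, then
$$\int_0^q\gamma\,d\varphi=\beta\int(\varphi(q)-\varphi)\,d\mu=0 .$$
By (18), we may therefore replace $\Gamma(\tau)$ by $\tau$ in both identities. Subtract the second from the first, and compare with (17) and the formula for $f'$. Using $\int_q^1\xi'=d\,\xi'(q)+2A$, we obtain (23).

The function inside the expectation in (23) is at most $Ce^{-3U/2}$. So Part 2 follows from (22).

*Part 3.* For $t\ge2\beta$, use (11) and Part 2. For $t\le2\beta$, put $b=2t-\beta$ and $r=\beta/b\in[1/3,1)$.

In (17) at inverse temperature $b$, take the trial function equal to $\gamma$ on $[0,q)$ and to $b$ on $[q,1]$. Let $\delta$ be the difference between its solution and $\Psi$. On $[0,q]$, the process $e^{\beta\delta(\tau,X_\tau)}$ has drift
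$$\tfrac12\xi''\beta(\beta-\gamma)\,\delta_x^2\,e^{\beta\delta}\ge0 .$$
It is thus a submartingale, and
$$rf(b)-f(\beta)\le\log\mathbb Ee^{\beta(\ell_b-\ell_\beta)(X_q)}+\beta(b-\beta)A. \tag{24}$$

Put $\chi(r)=r\log(1+e^{-2U/r})$. The exponent in (24) equals $\chi(r)-\chi(1)\le0$, and
$$\chi'(1)=\log(2\cosh U)-U\tanh U .$$
On $[1/3,1]$, both $|\chi'|$ and $|\chi''|$ are at most $Ce^{-3U/2}$. By (22), the logarithm in (24) is at most
$$-(1-r)\,\mathbb E\chi'(1)+C(1-r)^2d .$$
The last term in (24) equals $\beta^2A\,[(1-r)+(1-r)^2/r]$. By Part 1, $\beta^2A\le C\beta^2d^2\le Cd$. Using (23), we conclude that
$$r\big[f(b)-f(\beta)-(b-\beta)f'(\beta)\big]=rf(b)-f(\beta)+(1-r)s(\beta)\le C(1-r)^2d .$$
Since $1-r\le2\varepsilon(\beta,t)$, Part 3 follows from (11). ∎

### B.3. Proof of Lemma 4

First fix $\eta>0$ and $r_0$ in place of $\eta_n$ and $r_n$. By differentiability of the Parisi formula in each coefficient [22, Chapter 3], the overlap moments of orders $2,\dots,r_0$ converge to those of the Parisi measure of the perturbed model.

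The Parisi functional is jointly continuous in the coefficients and the measure, and its minimizer is unique. So that measure converges weakly to $\mu_\beta$ as $\eta\to0$. A diagonal choice of $\eta_n\to0$ and $r_n\to\infty$ gives convergence of all moments of order at least two. These moments determine a probability measure on $[-1,1]$.

Since $\operatorname{Var}H'(x)\le\eta_n^2n$, we have $\mathbb E\max|H'|=o(n)$. The perturbed free energy therefore converges to $f$ at every temperature. By convexity its derivative converges to $f'$, which gives the entropy. ∎

## Appendix C. Proof of Lemma 7

*The optimal law of the fields.* Let $b$ attain $J=J_2(\beta_0,t)$. Let $\pi$ be the law (15), with mean $m$. The derivative in $b$ of the function being minimized is $(b-\beta_0)-(m-b)$, which is positive at $b=t$. Hence $b<t$ and $m=2b-\beta_0$.

The expansion
$$x\tanh x=\sum_{j\ge1}\frac{2x^2}{x^2+\pi^2(j-1/2)^2}$$
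shows that $x\tanh x$ is a Bernstein function of $x^2$. Thus $e^{-\theta y\tanh ty}=\mathbb Ee^{-Wy^2/2}$ for a random variable $W\ge0$ with mean $2\theta t$.

It follows that the law (15) is a mixture of the laws $N(t(1-\delta),1-\delta)$, where $\delta=W/(1+W)$. In this mixture the law of $W$ is reweighted by a decreasing function. Let $\bar\delta$ be the mean of $\delta$ in the mixture. Then $m=t(1-\bar\delta)\in(0,t]$. So $b>0$, $\theta\le t$, and by Jensen's inequality
$$\bar\delta\le\frac{2t^2}{1+2t^2}. \tag{25}$$

Let $\lambda$ be the density of $y-m$, for $y\sim\pi$, with respect to $N(0,1)$. The function $\log\lambda(y-m)$ is affine in $y$ and $\psi_t(y)$, and its mean is $h_0=I_t(b)-(m-b)^2/2$. Therefore
$$I_0:=h_0+\frac{m^2}4=J+\frac{\beta_0m}2-\frac{\beta_0^2}4\le\frac{t^2}4, \tag{26}$$
where the inequality uses (16).

*A two-point bound.* Let $(z,z')$ be standard normals with correlation $r$, where $|r|\le t$. Put
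$$\mathcal M_r(a)=\mathbb E[\lambda(z+a)\lambda(z'+a)].$$
The mixture representation gives $\lambda(z)=\mathbb Ee^{\zeta z-\zeta^2/2}$, where $\zeta=\varsigma+i\sqrt\delta\,Z$ and $\varsigma=t(\bar\delta-\delta)$. With primes denoting independent copies of these mixing variables,
$$\mathcal M_r(a)=\mathbb Ee^{r\zeta\zeta'+a(\zeta+\zeta')}\le\mathbb E\Big[(1-r^2\delta\delta')^{-1/2}e^{r\varsigma\varsigma'+a(\varsigma+\varsigma')}\Big].$$
The inequality comes from taking absolute values and integrating out $Z$ and $Z'$.

Apply Cauchy–Schwarz. For the first factor, use $(1-r^2\delta\delta')^{-1}\le1+\delta\delta'r^2/(1-r^2)$. For the second, apply Hoeffding's lemma twice, noting that $\varsigma$ is centered and lies in an interval of length $t$. This yields
$$\log\mathcal M_r(a)\le\frac{r^2}2\Big(\frac{\bar\delta^2}{1-t^2}+t^4\Big)+\frac34t^2a^2. \tag{27}$$

*The first moment.* Let $G$ be the symmetric matrix with $G_{ij}=g_{\{i,j\}}/\sqrt n$ and independent $N(0,2/n)$ diagonal entries. With probability tending to one, the fields $x_i(Gx)_i$ differ from $Y_i(x)$ by $O(1)$ in Euclidean norm, uniformly in $x$. We may therefore work with these fields.

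Call $x$ *$\eta$-good* if the averages of $y$, $\psi_t(y)$ and $\psi_{t'}(y)$ over its fields are within $\eta$ of their means under $\pi$. Let $\mathcal N$ count the $\eta$-good configurations.

For fixed $x$, the fields are distributed as $b'+z_i$, with $b'\sim N(0,1/n)$. Forcing $b'$ near $m/2$ has exponential cost $m^2/8$. Forcing the averages then has cost at most $\mathrm{KL}(\pi\|N(m/2,1))=h_0+m^2/8$, by Cramér's theorem. Thus
$$\mathbb E\mathcal N\ge2^ne^{-nI_0-o(n)}.$$

*The second moment.* Pairs with overlap $|r|\ge t$ contribute at most $2^{n+1}e^{-nt^2/2}\,\mathbb E\mathcal N$. By (26), this is at most $e^{o(n)}(\mathbb E\mathcal N)^2$.

For $|r|<t$, we may take the pair to be $(\mathbf 1,\sigma)$. Let $\Pi$ project onto their span. Use the orthonormal basis given by the normalized indicators of $\{\sigma_i=1\}$ and $\{\sigma_i=-1\}$. In this basis, $A=\Pi G\Pi$ has density proportional to $e^{-n\operatorname{Tr}A^2/4}$.

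If both configurations are good, then $A$ is within $O(\eta)$ of $\operatorname{diag}(m+a_+,m+a_-)$, where $a_\pm=v(\pm1-r)$ for some real $v$. At that diagonal matrix,
$$\tfrac14\operatorname{Tr}A^2=\tfrac12m^2-mrv+\tfrac12(1+r^2)v^2 .$$

The components of the two field vectors orthogonal to the span are independent of $A$. They are the projections of vectors $z,z'$ whose coordinate pairs are independent and standard normal, with correlations $\sigma_ir$. The vectors $\Pi z$ and $\Pi z'$ are independent of these projections, and have bounded norm with probability at least $1/2$. On that event, goodness of both configurations implies
$$\sum_i\big[\log\lambda(z_i+a_{\sigma_i})+\log\lambda(z_i'+a_{\sigma_i})\big]\ge2n\big(h_0-O(\eta)\big).$$

Apply the exponential Markov inequality and (27), and integrate over $A$. Since $n^{-1}\sum_ia_{\sigma_i}^2\le v^2$, the probability that both are good is at most $\exp\{n(-2I_0+\mathcal R+O(\eta))\}$, where
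$$\mathcal R=\max_v\Big\{mrv-\frac{v^2}2+\frac34t^2v^2\Big\}+\frac{r^2}2\Big(\frac{\bar\delta^2}{1-t^2}+t^4\Big)\le\frac{r^2}2\Big(\frac{2t^2}{2-3t^2}+\frac{\bar\delta^2}{1-t^2}+t^4\Big).$$
For $t\le0.55$, (25) bounds the last bracket by $0.56+0.21+0.10<1$. The proportion of $\sigma$ with overlap $r$ is at most $e^{-nr^2/2}$. Summing over $r$ gives
$$\mathbb E\mathcal N^2\le e^{O(\eta)n}(\mathbb E\mathcal N)^2 .$$

*Conclusion.* By Paley–Zygmund, $\mathcal N\ge\mathbb E\mathcal N/2$ with probability at least $e^{-O(\eta)n}$. By Gaussian concentration, with probability tending to one, $G$ is within Frobenius distance $O(\sqrt\eta)$ of a matrix with this property. Such a $G$ has at least $2^ne^{-nI_0-o(n)}$ configurations that are $O(\sqrt\eta)$-good.

Since $\int\psi_{t'}\,d\pi>0$, these configurations have $S_{t'}\ge0$ when $\eta$ is small. Their energy is $n(m/2+O(\sqrt\eta))$. By (26), their total $P_{\beta_0}$-mass is at least $e^{-n(J+O(\sqrt\eta))}$. As $\eta$ is arbitrary, the lemma follows. ∎

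## References

1. L. Addario-Berry, L. Devroye, G. Lugosi and R. I. Oliveira. Local optima of the Sherrington–Kirkpatrick Hamiltonian. *J. Math. Phys.* 60 (2019).
2. A. Auffinger and W.-K. Chen. On properties of Parisi measures. *Probab. Theory Related Fields* 161 (2015).
3. A. Auffinger and W.-K. Chen. The Parisi formula has a unique minimizer. *Comm. Math. Phys.* 335 (2015).
4. R. R. Bahadur. Rates of convergence of estimates and test statistics. *Ann. Math. Statist.* 38 (1967).
5. J. Besag. Statistical analysis of non-lattice data. *The Statistician* 24 (1975).
6. S. Bobkov and M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.* 10 (2000).
7. H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22 (1976).
8. A. J. Bray and M. A. Moore. Metastable states in spin glasses. *J. Phys. C* 13 (1980).
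9. S. Chatterjee. Estimation in spin glasses: a first step. *Ann. Statist.* 35 (2007).
10. S. Chatterjee. Stein's method for concentration inequalities. *Probab. Theory Related Fields* 138 (2007).
11. W.-K. Chen, A. Sen and Q. Wu. Joint parameter estimations for spin glasses. arXiv:2406.10760.
12. F. Comets. On consistency of a class of estimators for exponential families of Markov random fields on the lattice. *Ann. Statist.* 20 (1992).
13. D. Cordero-Erausquin. Transport inequalities for log-concave measures, quantitative forms, and applications. *Canad. J. Math.* 69 (2017).
14. Y. Dandi, D. Gamarnik and L. Zdeborová. Maximally-stable local optima in random graphs and spin glasses: phase transitions and universality. arXiv:2305.03591.
15. N. Deb. Pivotal CLTs for pseudolikelihood via conditional centering in dependent random fields. arXiv:2510.04972.
16. X. Guyon and H. R. Künsch. Asymptotic comparison of estimators in the Ising model. *Lecture Notes in Statistics* 74, Springer (1992).
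17. J. L. Hodges and E. L. Lehmann. The efficiency of some nonparametric competitors of the $t$-test. *Ann. Math. Statist.* 27 (1956).
18. A. Jagannath and I. Tobasco. Some properties of the phase diagram for mixed $p$-spin glasses. *Probab. Theory Related Fields* 167 (2017).
19. S. Mukherjee, J. Son and B. B. Bhattacharya. Estimation in tensor Ising models. arXiv:2008.12882.
20. S. Mukherjee, J. Son, S. Ghosh and S. Mukherjee. Efficient estimation in tensor Ising models. arXiv:2109.11764.
21. H. Nishimori. *Statistical Physics of Spin Glasses and Information Processing.* Oxford University Press (2001).
22. D. Panchenko. *The Sherrington–Kirkpatrick Model.* Springer (2013).
23. M. Talagrand. The Parisi formula. *Ann. of Math.* 163 (2006).
24. F. Tanaka and S. F. Edwards. Analytic theory of the ground state properties of a spin glass I. *J. Phys. F* 10 (1980).
25. D. J. Thouless, P. W. Anderson and R. G. Palmer. Solution of 'Solvable model of a spin glass'. *Philos. Mag.* 35 (1977).
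26. Y. Xu and S. Mukherjee. Ising models on dense regular graphs. arXiv:2210.13178.
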